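# A minimax optimal Bayesian alternative to the *m* out of *n* bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishwaran, James and Zarepour (2009) proved that a Bayesian analogue of the $m$ out of $n$ bootstrap converges weakly to the stable limit of the sample mean. Their statistic requires the tail index $\alpha\in(1,2)$ and the norming constants. We modify it so that neither is needed, and obtain convergence in total variation under the same hypotheses. If the tails are Pareto up to a relative error $O(x^{-\alpha\rho})$, the new bootstrap, tuned to $\rho$, estimates the law of the centred mean in Kolmogorov distance at rate $n^{-\rho/(1+2\rho)}\log n$, uniformly for $\alpha$ in a compact subinterval of $(1,3)$. When this interval is non-degenerate and meets $(1,2]$, the rate is minimax, logarithm included, and not knowing $\rho$ costs at most a factor $\log\log n$ in probability. For intervals inside $(2,3)$ we find and attain a faster minimax rate. In contrast, for $1<\alpha<2$, every unstudentized bootstrap with data-independent weights has root mean square error at least of order $n^{-(2-\alpha)/(4-\alpha)}$ under one of two fixed distributions. Under both, ours has the smaller error $O(n^{-1/3}\log n)$.

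*MSC:* primary 62G09, 60F05; secondary 62G32, 62C20

*Keywords:* Bayesian bootstrap; Sub-sampling; Stable law; Gamma process; Minimax rate

## 1. Introduction

Efron's (1979) bootstrap estimates the law of a sample mean by giving multinomial weights to the observations $X_1,\dots,X_n$. Rubin's (1981) Bayesian bootstrap uses normalized exponential weights, and the clones of Lo (1991) allow gamma weights of any shape $\lambda$. The shape matters at second order: Weng (1989) showed that $\lambda=4$ reproduces the skewness of the sample mean.

For data attracted to a non-normal stable law, Efron's bootstrap has a random limit (Athreya, 1987; Knight, 1989). Consistency is restored by resampling $m=o(n)$ points (Arcones and Giné, 1989; Romano and Wolf, 1999), or by suitable exchangeable weights (del Barrio and Matrán, 2000). Ishwaran, James and Zarepour (2009), henceforth IJZ, gave an explicit Bayesian scheme. Suppose $\sum_{i\le n}(X_i-EX_1)/a_n$ converges to a stable law $\mathscr S$ of index $\alpha\in(1,2)$. Let the $Z_{i,n}$ be independent Gamma$(m/n)$ variables, where $m\to\infty$ and $m/n\to0$. Their Theorem 3.1 states that, weakly in probability,

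$$B_{m,n}:=\mathscr L\Big\{\sum_{i=1}^nZ_{i,n}(X_i-\bar X)/a_{m,n}\,\Big|\,X\Big\}\to\mathscr S,\qquad a_{m,n}=a_m\Gamma(\alpha)^{1/\alpha}.\tag{1.1}$$

This gives no rate, and what is known about rates is discouraging. Hall and Jing (1998) showed that the $m$ out of $n$ bootstrap can be less accurate than asymptotic approximations even with the best $m$, and that extrapolation helps only in some cases. The stable approximation, which underlies the parametric bootstrap of Cornea-Madeira and Davidson (2015), typically has error of order $n^{1-2/\alpha}$ or worse (Hall, 1981). It therefore deteriorates as $\alpha$ approaches 2. Müller (2019) obtained better approximations near $\alpha=2$, but they involve the unknown tail parameters and truncated variances.

In this paper we determine the best possible accuracy over the usual second order Pareto classes, and attain it with a Bayesian bootstrap. The procedure superposes the IJZ weights over all resample sizes and uses the shape $\lambda=\Gamma(\alpha)^{2/(\alpha-2)}$, which runs from Rubin's value at $\alpha=1$ to Weng's at $\alpha=3$. Theorem 3.1 strengthens the conclusion of (1.1) to total variation, removes the need to know $\alpha$ and $a_m$, and gives the rate. Theorem 3.2 shows that no estimator has a better rate. Theorem 3.3 shows that data-independent weights cannot match it. Theorem 4.1 finds the exact error of (1.1) itself, and Theorem 5.1 chooses $m$ from the data.

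Several ingredients are borrowed. Joining an empirical centre to a fitted Pareto tail goes back at least to Peng (2001) for estimating the mean, and to Davidson and Flachaire (2007) for bootstrapping. The closest procedure is that of Taddy et al. (2016), who combine Rubin's weights with a parametric tail and study consistency for a different estimator of the mean. Our lower bound uses a change of tail index beyond a threshold, as in Hall and Welsh (1984) and Novak (2014). Our choice of $m$ is Lepski's (1990) method. We know of no earlier minimax result for the law of a heavy-tailed mean, and of no earlier bound like Theorem 3.3.

## 2. The superposed Bayesian bootstrap

Let $X=(X_i)_{i\ge1}$ be i.i.d. with distribution $F$ and finite mean $\mu$. Put $Y_i=X_i-\mu$ and $Y=Y_1$, and let $L_n$ be the law of $Y_1+\dots+Y_n$. We identify laws with distribution functions and write $d(G,G')=\sup_x|G(x)-G'(x)|$. Since $d$ is unchanged by a common rescaling, estimating $L_n$ is the same as estimating the law of $\bar X-\mu$. Define

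$$\lambda(\alpha)=\Gamma(\alpha)^{2/(\alpha-2)},\qquad1\le\alpha\le3,$$

with the singularity at 2 removed. This function is analytic, and by convexity of $\log\Gamma$ it increases from 1 to 4.

Given a real number $m\in[1,n]$, the procedure is as follows.

1. Let $u$ be the least of $1,2,4,\dots$ for which $N=\#\{i:|X_i|>u\}\le n/m$, and let $N_\pm=\#\{i:\pm X_i>u\}$. Compute Hill's (1975) estimator $\hat\alpha=N/\sum_i\log^+(|X_i|/u)$, resetting it to 2 if it is undefined or outside $(1,3)$. Put $\hat\lambda=\lambda(\hat\alpha)$.

2. For $0<v\le1$, set $X_i(v)=X_i$ if $|X_i|\le u$, and $X_i(v)=\operatorname{sgn}(X_i)\,uv^{-1/\hat\alpha}$ otherwise. Let $\tilde F$ be the law of $X_i(v)$ when $i$ and $v$ are uniform, and let $\tilde\mu$ be its mean.

3. Draw independent gamma processes $Z_i$ with $Z_i(v)\sim\text{Gamma}(\hat\lambda v)$, and evaluate
$$T^*=\hat\lambda^{-1/2}\sum_{i=1}^n\int_0^1\{X_i(v)-\tilde\mu\}\,dZ_i(v).$$

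The estimator of $L_n$ is $Q_{m,n}=\mathscr L(T^*\mid X)$.

An observation below the threshold simply receives a Gamma$(\hat\lambda)$ weight. For an observation above it, note that $Z_i(m'/n)$ is the IJZ weight for resample size $m'$ and shape $\hat\lambda$. For Pareto tails, $(m'/n)^{-1/\alpha}$ is the ratio $a_n/a_{m'}$. Thus every resample size contributes, each with its own rescaling.

The analysis uses the functions

$$\kappa_\lambda(y)=-\lambda\log(1-iy/\sqrt\lambda)-i\sqrt\lambda\,y,\qquad\kappa_\infty(y)=e^{iy}-1-iy.$$

Given $X$, the logarithm of the characteristic function (the exponent) of $T^*$ is

$$n\int\kappa_{\hat\lambda}\big(t(x-\tilde\mu)\big)\,d\tilde F(x).\tag{2.1}$$

We have $\operatorname{Re}\kappa_\lambda(y)=-\frac\lambda2\log(1+y^2/\lambda)$ and $\kappa_\lambda'(y)=-y/(1-iy/\sqrt\lambda)$. Hence, for $\lambda,\lambda'\in[1,4]$,

$$\begin{gathered}|\kappa'_\lambda(y)|,\ |\kappa'_\infty(y)|\le\min(|y|,2),\qquad|\kappa_\lambda'(y)-\kappa_\infty'(y)|\le C\min(y^2,1),\\|\kappa_\lambda'(y)-\kappa_{\lambda'}'(y)|\le C|\lambda-\lambda'|\min(y^2,1).\end{gathered}\tag{2.2}$$

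Here and below, $c$ and $C$ are positive constants that may change from line to line. If $g(0)=0$ and $g'$ is bounded and continuous, then

$$Eg(sY)=s\int_0^\infty\{g'(sy)P(Y>y)-g'(-sy)P(Y<-y)\}\,dy.\tag{2.3}$$

We also use repeatedly that $|e^\zeta-e^{\zeta'}|\le|\zeta-\zeta'|\max(|e^\zeta|,|e^{\zeta'}|)$.

The next lemma explains the choice of shape. With $\lambda=\lambda(\alpha)$, gamma weights reproduce the variance and the Pareto part of the exponent simultaneously.

**Lemma 2.1.** *For $1<\alpha<2$, $\lambda>0$ and real $t$,*

$$\int_0^\infty\kappa_\lambda(ty)y^{-\alpha-1}dy=\Gamma(\alpha)\lambda^{1-\alpha/2}\int_0^\infty\kappa_\infty(ty)y^{-\alpha-1}dy.\tag{2.4}$$

*For $1<\alpha<3$ and real $t$,*

$$\int_0^\infty\{\kappa'_{\lambda(\alpha)}(ty)-\kappa'_\infty(ty)\}y^{-\alpha}dy=0.\tag{2.5}$$

**Proof.** Frullani's integral gives $\kappa_\lambda(y)=\lambda\int_0^\infty\kappa_\infty(yx/\sqrt\lambda)e^{-x}x^{-1}dx$, and (2.4) follows by Fubini's theorem. The factor in (2.4) equals 1 when $\lambda=\lambda(\alpha)$, so integration by parts gives (2.5) for $\alpha<2$. The second bound in (2.2) persists for complex $\lambda$ near $[1,4]$. The integral in (2.5) is therefore analytic in $\alpha\in(1,3)$, and so vanishes throughout. □

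## 3. Regularly varying tails

Write $H_\pm(x)=P(\pm X_1>x)$ and $H=H_++H_-$. The hypothesis of (1.1) is that

$$H\text{ is regularly varying with index }-\alpha,\quad1<\alpha<2,\qquad H_+(x)/H(x)\to p.\tag{3.1}$$

Choose $a_x$ with $xH(a_x)\to1$. Then $\sum_{i\le n}Y_i/a_n$ converges to the law $\mathscr S$ with exponent

$$\Psi(t)=\int_0^\infty\{p\kappa_\infty(ty)+(1-p)\kappa_\infty(-ty)\}\,\alpha y^{-\alpha-1}dy.$$

See Feller (1971), and see Bingham et al. (1987) for Karamata's theorem and Potter's bounds.

Rates require a second order condition. Fix $1<\alpha_0<\alpha_1<3$, $\rho>0$ and $A\ge1$. Let $\mathscr F$ be the class of all $F$ for which there exist $\alpha\in[\alpha_0,\alpha_1]$ and $\omega_\pm\ge0$, with $\omega=\omega_++\omega_-\in[1/A,A]$, such that

$$|H_\pm(x)-\omega_\pm x^{-\alpha}|\le Ax^{-\alpha(1+\rho)},\qquad x\ge1.\tag{3.2}$$

Neither symmetry nor a density is assumed. Put

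$$r_n=\begin{cases}n^{-\rho/(1+2\rho)}\log n,&\alpha_0\le2,\\ n^{-(\rho+1-2/\alpha_0)/(1+2\rho)},&\alpha_0>2.\end{cases}$$

**Theorem 3.1.**

(i) *Assume (3.1), $m\to\infty$ and $m/n\to0$, and let $\hat a=uN^{1/\hat\alpha}$. Then $\mathscr L(T^*/\hat a\mid X)\to\mathscr S$ in total variation, in probability.*

(ii) *Let $\ell=\log n$ if $\alpha_0\le2$, and $\ell=m^{2/\alpha_0-1}$ if $\alpha_0>2$. There are constants $c,C$, depending only on $\mathscr F$, with the following property. If $n\ge3$, $1\le m\le n$, $z\ge1$ and*
$$\varepsilon:=z\sqrt{m/n}+m^{-\rho}\le c/\log n,$$
*then*
$$\sup_{F\in\mathscr F}P\{d(Q_{m,n},L_n)>C\varepsilon\ell\}\le Ce^{-z^2}.$$

(iii) *If $m=n^{1/(1+2\rho)}$, then $\sup_{F\in\mathscr F}\{E\,d(Q_{m,n},L_n)^2\}^{1/2}\le Cr_n$ for $n\ge3$.*

The proof is in the Appendix. Part (i), like (1.1), concerns the limit law. Parts (ii) and (iii) concern the exact law $L_n$, including its unknown scale, and hold uniformly across $\alpha=2$. Since $d\le1$, the restriction on $\varepsilon$ can be dropped when $\ell=\log n$.

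### 3.1. Optimality

Let $\xi$ be standard normal. For a law $G$ with characteristic function $g$, we have $Eg(s\xi)=\int e^{-s^2x^2/2}dG(x)$. The integrand has total variation at most 2, so for any two laws

$$|Eg_1(s\xi)-Eg_2(s\xi)|\le2d(G_1,G_2).\tag{3.3}$$

**Theorem 3.2.** *Suppose $A$ exceeds a constant depending on $\alpha_0$ and $\rho$. There is $c>0$ such that, for all large $n$ and every estimator $\hat L$ based on $X_1,\dots,X_n$,*

$$\sup_{F\in\mathscr F}P\{d(\hat L,L_n)\ge cr_n\}\ge1/4.$$

*Hence $r_n$ is the minimax rate over $\mathscr F$.*

**Proof.** Put $\alpha=\alpha_0$, $m=n^{1/(1+2\rho)}$, $w=m^{1/\alpha}$, $\gamma=m^{-\rho}=\sqrt{m/n}$ and $\alpha'=\alpha+\gamma$. Let $R_0,R_1\ge1$ have tail functions

$$G_0(x)=x^{-\alpha},\qquad G_1(x)=x^{-\alpha}\max(1,x/w)^{-\gamma},\qquad x\ge1.$$

Let $F_j$ be the law of $R_j\xi$, with independent factors.

We first check that these laws belong to $\mathscr F$. Note that $w^\gamma\to1$. For $1\le x\le w$,

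$$|G_1(x)-w^\gamma x^{-\alpha'}|\le w^\gamma x^{-\alpha'}\gamma\log(w/x)\le Cx^{-\alpha'(1+\rho)},$$

because $\gamma\log(w/x)\le\gamma(w/x)^{\alpha\rho}/(\alpha\rho)=x^{-\alpha\rho}/(\alpha\rho)$. The final bound is trivial for $x>w$ and for $0<x<1$. Since $P(\pm R_1\xi>x)=\frac12EG_1(x/|\xi|)$, we get $F_1\in\mathscr F$ for large $n$ and $A$. Similarly $F_0\in\mathscr F$.

The Kullback–Leibler divergence from the law of $R_0$ to that of $R_1$ is

$$m^{-1}\{\gamma/\alpha-\log(1+\gamma/\alpha)\}\le1/(2n).$$

By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. By Le Cam's two-point argument, it remains to show that the corresponding laws $L_n^0$ and $L_n^1$ are at least $cr_n$ apart.

The characteristic function of $F_j$ is

$$\phi_j(s)=Ee^{-s^2R_j^2/2}=1-\int_0^\infty s^2xe^{-s^2x^2/2}G_j(x)\,dx,$$

so $\phi_1\ge\phi_0>0$. Let $b$ be $n^{1/\alpha}$, $(n\log n)^{1/2}$ or $n^{1/2}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. For $1\le b|s|\le2$ and large $n$, we have $1-\phi_0(s)\le C/n$ and

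$$\phi_1(s)-\phi_0(s)\ge c\gamma b^{-2}\int_w^bx^{1-\alpha}\log(x/w)\,dx.$$

Now use $\phi_1^n-\phi_0^n\ge n\phi_0^{n-1}(\phi_1-\phi_0)\ge0$ and (3.3) to obtain

$$d(L_n^0,L_n^1)\ge c\gamma\,\frac n{b^2}\int_w^bx^{1-\alpha}\log(x/w)\,dx.$$

Since $\log(b/w)\asymp\log n$, the right side has order $\gamma\log n$ if $\alpha\le2$, and order $\gamma w^{2-\alpha}$ if $\alpha>2$. In both cases this is $r_n$. □

### 3.2. Weighted bootstraps

One might hope to reach this rate by a better choice of data-independent weights. The next theorem rules this out. Since $\sum W_i(X_i-\bar X)=\sum(W_i-\bar W)X_i$, it covers the $m$ out of $n$ bootstrap, sub-sampling, the wild bootstrap, the IJZ scheme and all exchangeable weights. Any deterministic rescaling common to the two laws is allowed.

**Theorem 3.3.** *Fix $\alpha\in(1,2)$. Let $F_0$ and $F_1$ have characteristic functions $e^{-|t|^\alpha}$ and $e^{-|t|^\alpha-t^2}$. Let $(V_1,\dots,V_n)$ be any real random vector independent of $X$, with the same law under $F_0$ and $F_1$, and put $B=\mathscr L(\sum V_iX_i\mid X)$. There are $c>0$ and $n_0$, depending only on $\alpha$, such that for $n\ge n_0$*

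$$\max_{j=0,1}\{E_{F_j}d(B,L_n)^2\}^{1/2}\ge cn^{-(2-\alpha)/(4-\alpha)}.$$

**Proof.** Denote the left side by $\delta$. With $\xi$ independent of everything else, put

$$\Theta_i=\xi n^{-1/\alpha}V_i,\qquad\Sigma=\sum|\Theta_i|^\alpha,\qquad\Sigma_2=\sum\Theta_i^2,\qquad g_r=E\Big\{\cos\Big(r\sum\Theta_iX_i\Big)\Big|X\Big\}.$$

By (3.3), $g_r$ is within $2\delta$ in $L^2$ of the constant $Ee^{-|r\xi|^\alpha}$ under $F_0$. Under $F_1$, $g_1$ is within $2\delta$ of $E\exp(-|\xi|^\alpha-n^{1-2/\alpha}\xi^2)$. We draw three consequences.

First, $E_{F_0}g_r=Ee^{-r^\alpha\Sigma}$. Taking $r^\alpha=1$ and $r^\alpha=2$ gives

$$E(e^{-\Sigma}-e^{-2\Sigma})\ge c_0-4\delta,\qquad c_0=E(e^{-|\xi|^\alpha}-e^{-2|\xi|^\alpha})>0.$$

We may assume $\delta\le c_0/8$. Then, for some $R$ depending only on $\alpha$, the event $\mathscr E=\{1/R\le\Sigma\le R\}$ has probability at least $c_0/4$.

Second, $E_{F_1}g_1=Ee^{-\Sigma-\Sigma_2}$, so $Ee^{-\Sigma}(1-e^{-\Sigma_2})\le4\delta+n^{1-2/\alpha}$. On $\mathscr E$ we have $\Sigma_2\le\Sigma^{2/\alpha}\le R^{2/\alpha}$. Therefore

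$$E(\Sigma_2;\mathscr E)\le C(\delta+n^{1-2/\alpha}).$$

Third, let primes denote an independent copy of $\Theta$, and put $M=\sum\min(|\Theta_i|,|\Theta_i'|)^\alpha$. For $|y|\le|x|$, concavity gives

$$\tfrac12(|x+y|^\alpha+|x-y|^\alpha)\le(x^2+y^2)^{\alpha/2}\le|x|^\alpha+\tfrac\alpha2|y|^\alpha.$$

Together with convexity of the exponential, this yields

$$E_{F_0}g_1^2=\tfrac12E\big(e^{-\sum|\Theta_i+\Theta_i'|^\alpha}+e^{-\sum|\Theta_i-\Theta_i'|^\alpha}\big)\ge Ee^{-\Sigma-\Sigma'+(1-\alpha/2)M}.$$

But $(E_{F_0}g_1)^2=Ee^{-\Sigma-\Sigma'}$ and $\operatorname{Var}_{F_0}g_1\le4\delta^2$. Hence $E(M;\mathscr E\cap\mathscr E')\le C\delta^2$.

Now set $G(x)=\sum_iP(|\Theta_i|>x,\mathscr E)$. Since $G(x)^2\le n\sum_iP(|\Theta_i|>x,\mathscr E)^2$, the three consequences give

$$\int_0^\infty G\,d(x^\alpha)\ge c,\qquad\int_0^\infty G\,d(x^2)\le C(\delta+n^{1-2/\alpha}),\qquad\int_0^\infty G^2\,d(x^\alpha)\le Cn\delta^2.$$

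Split the first integral at $v$ and apply the Cauchy–Schwarz inequality on $(0,v)$:

$$c\le C\delta(nv^\alpha)^{1/2}+Cv^{\alpha-2}(\delta+n^{1-2/\alpha}).$$

For $v=n^{-1/(4-\alpha)}$, both $(nv^\alpha)^{1/2}$ and $v^{\alpha-2}$ equal $n^{(2-\alpha)/(4-\alpha)}$. The term $v^{\alpha-2}n^{1-2/\alpha}$ tends to zero because $4-\alpha>\alpha$. The result follows. □

## 4. The error of the Bayesian sub-sampled bootstrap

We now sharpen (1.1) for the original statistic. Let $f$ be the density of $\mathscr S$, abbreviate $a=a_{m,n}$, and put

$$D_n=\frac{m(\bar X-\mu)}a,\qquad\delta_n=\frac{ma_n}{na_m},\qquad\eta_n=\frac m{a^2}.$$

Then $D_n/\delta_n$ converges in distribution to $\Gamma(\alpha)^{-1/\alpha}\mathscr S$. Let $B_m$ be the non-random law with exponent $\Psi_m(t)=mE\kappa_1(tY/a)$.

**Theorem 4.1.** *Assume (3.1), $m\to\infty$ and $m/n\to0$.*

(i) *The convergence (1.1) holds in total variation, in probability, and*
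$$\sup_x|B_{m,n}(x)-B_m(x)-D_nf(x)|=o_P(\delta_n).$$

(ii) *Suppose also that (3.2) holds with $\alpha(1+\rho)>2$, and take $a_x=(\omega x)^{1/\alpha}$. Put $\tau=2\int_0^\infty y\{P(|Y|>y)-\omega y^{-\alpha}\}dy$. Then*
$$\sup_x\big|B_{m,n}(x)-L_n(a_nx)-D_nf(x)-\tfrac12\tau\eta_nf'(x)\big|=o_P(\delta_n+\eta_n).$$

**Proof.** (i) Since the $X_i-\bar X$ sum to zero, $B_{m,n}$ has exponent

$$\Psi_n^*(t)=\frac mn\sum_i\kappa_1\big(t(Y_i-\bar Y)/a\big)=\Psi_m(t)-itD_n+W_n(t)+R_n(t).$$

Here

$$W_n(t)=-\frac mn\sum_i\{\log(1-itY_i/a)-E\log(1-itY/a)\},$$

and $R_n$ is the effect of replacing $Y_i$ by $Y_i-\bar Y$ inside $\kappa_1$. By (2.2),

$$|R_n(t)|\le t^2|D_n|a^{-1}\Big(n^{-1}\sum|Y_i|+|\bar Y|\Big).$$

We have $|\log(1-iy)|^2\le C\min(y^2,|y|)$, and Karamata's theorem gives $mE\min(Y^2/a^2,|Y|/a)=O(1)$. Hence

$$E|W_n(t)|\le C\sqrt{m/n}\,(|t|^{1/2}+|t|).$$

Next, $mP(Y>ay)\to py^{-\alpha}/\Gamma(\alpha)$ for $y>0$, and similarly on the left. By (2.3), Potter's bounds and (2.4) with $\lambda=1$, it follows that $\Psi_m\to\Psi$ pointwise.

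Both $mP(|Y|>a/9)$ and, by Chebyshev's inequality, $(m/n)\#\{i:|Y_i-\bar Y|>a/9\}$ converge in probability to $9^\alpha/\Gamma(\alpha)>8$. So, with probability tending to one, $|e^{\Psi_m}|$ and $|e^{\Psi_n^*}|$ are bounded for all $t$ by $h(t)=(1+t^2/81)^{-4}$. On this event,

$$|e^{\Psi_n^*}-e^{\Psi_m-itD_n}|\le h(|W_n|+|R_n|).$$

Potter's bounds and $1/2<1/\alpha<1$ give $\delta_n\to0$ and $\sqrt{m/n}=o(\delta_n)$. By Fourier inversion, the density of $B_m$ tends uniformly to $f$, and so does that of $B_{m,n}$, in probability. Scheffé's lemma gives convergence in total variation. Fourier inversion also gives

$$\sup_x|B_{m,n}(x)-B_m(x+D_n)|=O_P(\sqrt{m/n}+|D_n|/a)=o_P(\delta_n).$$

The expansion follows from the mean value theorem and the uniform continuity of $f$.

(ii) Put $e_\pm(y)=P(\pm Y>y)-\omega_\pm y^{-\alpha}$. By (A.2) below, $\int_0^\infty y|e_\pm(y)|dy<\infty$. By (2.3) and (2.4),

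$$\Psi_m(t)-\Psi(t)=\frac{mt}a\int_0^\infty\{\kappa_1'(ty/a)e_+(y)-\kappa_1'(-ty/a)e_-(y)\}\,dy.$$

Thus $(\Psi_m-\Psi)/\eta_n$ is bounded by $Ct^2$ and converges to $-\tau t^2/2$. Inverting, $B_m=\mathscr S+\frac12\tau\eta_nf'+o(\eta_n)$ uniformly.

The same computation gives $|nE\kappa_\infty(tY/a_n)-\Psi(t)|\le Ct^2n^{1-2/\alpha}$. Apply (A.3)–(A.5), where now $b\asymp a_n$, with $T$ a small multiple of $a_n$. This yields $d(L_n(a_n\,\cdot),\mathscr S)=O(n^{1-2/\alpha})=o(\eta_n)$. Combining these estimates with (i) completes the proof. □

### 4.1. Remarks

1. By part (i), $B_{m,n}$ is not within $o_P(\delta_n)$ of any non-random sequence of laws. This holds throughout the domain of attraction.

2. The functions $f$ and $f'$ are linearly independent. So if $\tau\ne0$ in part (ii), the error has exact order $(m/n)^{1-1/\alpha}+m^{1-2/\alpha}$ in probability. The best choice $m\asymp n^{\alpha-1}$ gives $n^{-(\alpha-1)(2-\alpha)/\alpha}$, and this exponent never exceeds $3-2\sqrt2<0.172$. Part (ii) is the counterpart for gamma weights of the analysis of Hall and Jing (1998), and we do not claim the exponent as new.

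3. In the same setting $\rho>(2-\alpha)/\alpha$, so
$$\frac\rho{1+2\rho}>\frac{2-\alpha}{4-\alpha}>\frac{(\alpha-1)(2-\alpha)}\alpha.$$
Theorem 3.1 therefore gains a power of $n$ over (1.1), even when (1.1) is given the true $\alpha$ and $a_m$ and the best $m$.

### 4.2. Example 1 (Pareto laws)

Let $F$ be symmetric with $H(x)=\min(1,x^{-\alpha})$ and $1<\alpha<2$. Then $\tau=-\alpha/(2-\alpha)$, and (3.2) holds for every $\rho$. At $\alpha=3/2$ the best error of (1.1) has order $n^{-1/6}$, and at $\alpha=1.9$ it is worse than $n^{-0.05}$. With a suitable $m$, the superposed bootstrap has error $O_P(n^{-1/2+\theta})$ for any given $\theta>0$.

### 4.3. Example 2 (stable laws)

The law $F_0$ of Theorem 3.3 has tails $\omega_\pm x^{-\alpha}+O(x^{-2\alpha})$ (Zolotarev, 1986, Section 2.5). Adding an independent normal variable changes the tails by $O(x^{-2\alpha}+x^{-\alpha-2})$. So $F_0$ and $F_1$ both satisfy (3.2) with $\rho=1$ and some $A$. With $m=n^{1/3}$, the superposed bootstrap has root mean square error $O(n^{-1/3}\log n)$ under both. Since $(2-\alpha)/(4-\alpha)<1/3$ for every $\alpha\in(1,2)$, it beats all the schemes of Theorem 3.3 by a power of $n$ on this pair.

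## 5. Notes on the choice of *m*

Theorem 3.1(iii) uses $\rho$. To remove this dependence we compare bootstrap laws at different values of $m$, in the spirit of Bickel and Sakov (2008). Let $\mathscr M=\{1,2,4,\dots\}\cap[1,n]$ and $z_n=\log\log n$. For $n\ge3$, let $\hat m$ be the least $m\in\mathscr M$ such that

$$d(Q_{m,n},Q_{m',n})\le z_n\sqrt{m'/n}\,\log n\qquad\text{for all }m'\in\mathscr M\text{ with }m'\ge m.$$

This rule involves no feature of $\mathscr F$.

**Theorem 5.1.** *For every class $\mathscr F$ of Section 3 there is a constant $C$ such that*

$$\sup_{F\in\mathscr F}P\big\{d(Q_{\hat m,n},L_n)>C(z_n^2/n)^{\rho/(1+2\rho)}\log n\big\}\to0.$$

When $\alpha_0\le2$, this bound exceeds $r_n$ by at most a factor of order $\log\log n$. An iterated logarithm is unavoidable in adaptive estimation of the tail index (Carpentier and Kim, 2015). We do not prove that it is unavoidable here.

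**Proof.** By enlarging the class we may assume $\alpha_0\le2$. Let $C_0$ be the constant in the unrestricted form of Theorem 3.1(ii), and put $\theta=1/(4C_0)$. Let $m_*$ be the least $m\in\mathscr M$ with $m^{-\rho}\le\theta z_n\sqrt{m/n}$, so that $m_*\asymp(n/z_n^2)^{1/(1+2\rho)}$.

Apply Theorem 3.1(ii) with $z=\theta z_n$. Outside an event of probability at most $C(\log n)e^{-\theta^2z_n^2}\to0$,

$$d(Q_{m,n},L_n)\le\tfrac12z_n\sqrt{m/n}\,\log n\qquad\text{for all }m\in\mathscr M\text{ with }m\ge m_*.$$

Then $m_*$ satisfies the rule, so $\hat m\le m_*$. The triangle inequality gives $d(Q_{\hat m,n},L_n)\le\frac32z_n\sqrt{m_*/n}\,\log n$, which has the stated order. □

## Appendix A. Proof of Theorem 3.1

### A.1. Part (i)

By regular variation and Chebyshev's inequality, $u\in(a_m/2,4a_m]$ with probability tending to one. This interval contains three powers of two, so we may treat $u$ as deterministic, with $u\asymp a_m$.

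Then $nH(u)\to\infty$. Regular variation gives $E\log^+(|X_1|/u)\sim H(u)/\alpha$, and the second moment of this variable is $O(H(u))$. Hence, in probability,

$$N/\{nH(u)\}\to1,\qquad N_+/N\to p,\qquad\hat\alpha\to\alpha.$$

Also $|\tilde\mu|\le\hat\alpha(\hat\alpha-1)^{-1}n^{-1}\sum|X_i|=O_P(1)$. By Karamata's theorem and $u^2H(u)\to\infty$,

$$\sum_{|X_i|\le u}(X_i-\tilde\mu)^2=O_P(Nu^2).$$

Since $|\kappa_{\hat\lambda}(y)|\le y^2/2$, the observations with $|X_i|\le u$ contribute $t^2O_P(N^{1-2/\hat\alpha})=t^2o_P(1)$ to the exponent of $T^*/\hat a$. Substituting $v=y/N$, the others contribute

$$\sum_\pm\frac{N_\pm}N\int_0^N\kappa_{\hat\lambda}\big(t(\pm y^{-1/\hat\alpha}-\tilde\mu/\hat a)\big)\,dy.$$

On the range of integration, $|\tilde\mu|/\hat a\le y^{-1/\hat\alpha}|\tilde\mu|/u$, and $\tilde\mu/u\to0$ in probability.

Pass to subsequences along which all these convergences hold almost surely. Since $|\kappa_{\hat\lambda}(y)|\le C\min(y^2,|y|)$ and $1<\alpha<2$, dominated convergence and (2.4) show that the exponent tends to $\Psi(t)$. The range $0<y\le2$ alone eventually bounds the modulus of the characteristic function by $(1+t^2/64)^{-1}$. The densities therefore converge uniformly, and Scheffé's lemma proves (i).

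### A.2. Preliminary bounds

From now on $F\in\mathscr F$, and constants depend only on $\mathscr F$. Put $\beta=\alpha\rho$ and $w=m^{1/\alpha}$.

For $x\ge1$ let $U(x)=1+\int_1^xy^{1-\alpha}dy$. Then $x^{2-\alpha}\le U(x)\le x$, so $U(x)/x$ is non-increasing, and

$$\int_1^\infty y^{-\alpha}\min(y,x)\,dy\le CU(x).\tag{A.1}$$

Define $b$ by $b^2=nU(b)$. Then $\max(n^{1/2},n^{1/\alpha})\le b\le n$. If $\alpha_0>2$, we also have $b\asymp\sqrt n$, $w\le\sqrt m$ and $w^{2-\alpha}\le\ell$. In all cases $\varepsilon\ell\ge n^{-1/2}$.

By (3.2), $E|X_1|\le C$, and both $H(y)$ and $P(|Y|>y)$ are at most $C(1+y)^{-\alpha}$. Moreover, $e_\pm(y)=P(\pm Y>y)-\omega_\pm y^{-\alpha}$ satisfies

$$|e_\pm(y)|\le Cy^{-\alpha}\quad(y\le1),\qquad|e_\pm(y)|\le C(y^{-\alpha-\beta}+y^{-\alpha-1})\quad(y\ge1).\tag{A.2}$$

Choose $y_0\ge1$ so that $P(|Y|>y)/(\omega y^{-\alpha})\in[\frac12,\frac32]$ for $y\ge y_0$. Then $P(y<|Y|\le x)\ge\omega y^{-\alpha}/4$ for $y_0\le y\le x/6$. Integrating against $2y\,dy$ gives

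$$E(Y^2;|Y|\le x)\ge cU(x),\qquad x\ge12y_0.$$

Let $\lambda\in[1,4]\cup\{\infty\}$. The function $-\operatorname{Re}\kappa_\lambda(y)$ is non-negative, and is at least $cy^2$ for $|y|\le1$. Using (2.2), (2.3) and (A.1) for the upper bound, we find $s_0>0$ such that, for $0<|s|\le s_0$,

$$cs^2U(1/|s|)\le-\operatorname{Re}E\kappa_\lambda(sY)\le|E\kappa_\lambda(sY)|\le Cs^2U(1/|s|)\le C|s|.$$

Put $\psi_\lambda(t)=nE\kappa_\lambda(tY/b)$. The same three formulas give $|\psi_\lambda(t)|\le C(|t|+t^2)$. Since $U(b/|t|)\ge U(b)/|t|$ for $1\le|t|\le b$,

$$|e^{\psi_\lambda(t)}|\le Ce^{-c|t|},\qquad|t|\le s_0b.\tag{A.3}$$

Let $\phi$ be the characteristic function of $Y$, so that $\phi(t/b)=1+\zeta$ with $\zeta=\psi_\infty(t)/n$. After decreasing $s_0$, we have $|\log(1+\zeta)-\zeta|\le|\zeta|^2\le\frac12|\operatorname{Re}\zeta|$. Therefore

$$|\phi(t/b)^n-e^{\psi_\infty(t)}|\le Cn^{-1}(|t|+t^2)^2e^{-c|t|},\qquad|t|\le s_0b.\tag{A.4}$$

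Finally, we use Esseen's smoothing inequality combined with his bound for concentration functions (Petrov, 1975, Chapters V and III). For any laws $G_1,G_2$ with characteristic functions $g_1,g_2$, and any $T>0$,

$$d(G_1,G_2)\le C\int_{-T}^T\frac{|g_1(t)-g_2(t)|}{|t|}\,dt+\frac CT\int_{-T}^T|g_2(t)|\,dt.\tag{A.5}$$

### A.3. The effect of the gamma weights

We show that, for every $\lambda\in[1,4]$ with $|\lambda-\lambda(\alpha)|\le C\varepsilon$,

$$|\psi_\lambda(t)-\psi_\infty(t)|\le C\varepsilon\ell\,(|t|+|t|^3).\tag{A.6}$$

Apply (2.3) to $\kappa_{\lambda(\alpha)}-\kappa_\infty$. By (2.5), the Pareto parts of the tails cancel exactly. Then (2.2) and (A.2) give

$$|\psi_{\lambda(\alpha)}(t)-\psi_\infty(t)|\le C(|t|+|t|^3)\{nb^{-3}+J(1)+J(\beta)\},$$

where

$$J(\theta)=\frac nb\int_1^\infty\min(y^2/b^2,1)\,y^{-\alpha-\theta}dy.$$

For $0\le\theta\le1$ we have $\min(y^2/b^2,1)(y/b)^{-\theta}\le\min(y/b,1)$. Hence $J(\theta)\le Cb^{-\theta}$ by (A.1). It follows that $nb^{-3}+J(1)\le Cn^{-1/2}$ and

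$$J(\beta)\le Cb^{-\min(\beta,1)}\le C(n^{-\rho}+n^{-1/2})\le C\varepsilon.$$

If $\alpha_0>2$, splitting the integral at $w$ gives the better bound

$$J(\beta)\le Cn^{-1/2}w^{3-\alpha}+Cw^{2-\alpha-\beta}\le C\varepsilon w^{2-\alpha}.$$

This proves (A.6) for $\lambda=\lambda(\alpha)$.

By the last bound in (2.2), changing $\lambda(\alpha)$ to $\lambda$ adds at most

$$C\varepsilon(|t|+|t|^3)\frac nb\int_0^\infty\min(y^2/b^2,1)y^{-\alpha}dy\le C\varepsilon(|t|+|t|^3)\,nb^{-\alpha}.$$

Here $nb^{-\alpha}\le1$ always, and $nb^{-\alpha}\le n^{1-\alpha/2}\le w^{2-\alpha}$ if $\alpha_0>2$. So (A.6) holds.

### A.4. The estimation error

Put

$$\Delta=\frac n{b^2}\int|\tilde F(x)-F(x)|\min(1+|x|,b)\,dx.$$

We claim that, with probability at least $1-Ce^{-z^2}$,

$$|\hat\alpha-\alpha|\le C\varepsilon,\qquad\int|\tilde F-F|\,dx\le C\varepsilon,\qquad\Delta\le C\varepsilon\ell.\tag{A.7}$$

By taking the constant $c$ in the theorem small, we may assume that $m$ is large and that $z^2m/n$ is small.

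*The threshold.* For a suitable constant $K$, we have $H(w/K)\ge2/m$ and $H(Kw)\le1/(2m)$. By Chernoff's bounds, $u\in(w/K,2Kw]$ outside an event of probability at most $2e^{-cn/m}\le2e^{-z^2}$. This interval contains a bounded number of powers of two. By a union bound, it suffices to prove (A.7) for a deterministic threshold $u\asymp w$.

*The tails.* The variables $1\{\pm X_i>u\}$ and $\log^+(|X_i|/u)$ have $k$th moments at most $Ck!/m$. Their means are $\omega_\pm u^{-\alpha}$ and $\omega u^{-\alpha}/\alpha$, up to $O(m^{-1-\rho})$. By Bernstein's inequality (Boucheron et al., 2013, Chapter 2), with probability at least $1-Ce^{-z^2}$ their averages are within

$$C\{z(nm)^{-1/2}+z^2/n\}\le C\varepsilon/m$$

of their means. Hence

$$|N_\pm/n-\omega_\pm u^{-\alpha}|\le C\varepsilon u^{-\alpha},\qquad|\hat\alpha-\alpha|\le C\varepsilon.$$

In particular $\hat\alpha$ is not reset. For $x\ge u$ the tails of $\tilde F$ are $(N_\pm/n)(x/u)^{-\hat\alpha}$. They differ from $H_\pm(x)$ by at most

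$$C\varepsilon x^{-\alpha}\{1+\log(x/u)\}(x/u)^{C\varepsilon}.$$

The integral of this bound over $x\ge u$ is at most $C\varepsilon$. Since $b\le n$ and $\varepsilon\log n\le c$,

$$\{1+\log(x/u)\}(x/u)^{C\varepsilon}\le C(\log n)\max(1,x/b)^{(\alpha_0-1)/2}.$$

The tails therefore contribute at most

$$C\varepsilon(\log n)\,nb^{-2}\{U(b)+b^{2-\alpha}\}\le C\varepsilon\log n$$

to $\Delta$. If $\alpha_0>2$, bounding $\min(1+x,b)$ by $2x$ gives $C\varepsilon u^{2-\alpha}$ instead.

*The centre.* On $(-u,u)$, $\tilde F$ is the empirical distribution function. Let $q=2z^2$, and note that $q/n\le C(1+|x|)^{-\alpha}$ on this interval. The moment form of Bernstein's inequality gives

$$\begin{aligned}\|\tilde F(x)-F(x)\|_{L^q}&\le C\big\{\sqrt{q(1+|x|)^{-\alpha}/n}+q/n\big\}\\&\le C\varepsilon w^{-\alpha/2}(1+|x|)^{-\alpha/2}\le C\varepsilon(1+|x|)^{-\alpha}.\end{aligned}$$

By Minkowski's inequality and (A.1), the contributions of $(-u,u)$ to $\int|\tilde F-F|\,dx$ and to $\Delta$ have $L^q$ norm at most $C\varepsilon$. If $\alpha_0>2$, the penultimate bound improves this to $C\varepsilon w^{2-\alpha}$ for $\Delta$. A variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. This proves (A.7).

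### A.5. Parts (ii) and (iii)

Work on the event (A.7). Then $|\hat\lambda-\lambda(\alpha)|\le C\varepsilon$, $|\tilde\mu|\le C$ and

$$|\tilde\mu-\mu|\le\int|\tilde F-F|\,dx\le b^2\Delta/n.$$

Let $\psi^*$ be the exponent of $T^*/b$, given by (2.1) at $t/b$. By (2.2), the derivative of $x\mapsto\kappa_{\hat\lambda}(t(x-\tilde\mu)/b)$ is bounded by $C(|t|+t^2)b^{-2}\min(1+|x|,b)$. Integrating by parts, replacing $\tilde F$ by $F$ changes $\psi^*$ by at most $C(|t|+t^2)\Delta$. Replacing $\tilde\mu$ by $\mu$ then changes it by at most $Cnt^2b^{-2}|\tilde\mu-\mu|\le Ct^2\Delta$. Thus

$$|\psi^*(t)-\psi_{\hat\lambda}(t)|\le C\varepsilon\ell\,(|t|+t^2).\tag{A.8}$$

Take $T=c_1/(\varepsilon\ell)$ with $c_1$ small. Then $T\le s_0b$, because $\varepsilon\ell\ge n^{-1/2}$. For $|t|\le T$, the right side of (A.8) is at most $Cc_1(1+|t|)$. So for small $c_1$, the bound (A.3) extends to $e^{\psi^*}$ on this range, with other constants.

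Combining (A.8), (A.6) and (A.4),

$$|e^{\psi^*(t)}-\phi(t/b)^n|\le C\varepsilon\ell\,(|t|+t^4)e^{-c|t|},\qquad|t|\le T.$$

Inequality (A.5), with $g_2=e^{\psi^*}$, now gives $d(Q_{m,n},L_n)\le C\varepsilon\ell$. This proves (ii).

For $m=n^{1/(1+2\rho)}$ we have $\varepsilon\ell=(z+1)r_n$. For large $n$, part (ii) then applies for $1\le z\le cn^{\rho/(1+2\rho)}/\log n$. Integrating the tail bound over this range, and using $d\le1$ beyond it, gives $E\,d(Q_{m,n},L_n)^2\le Cr_n^2$. Bounded values of $n$ are absorbed in $C$. This proves (iii). □
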